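\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{^{\top}}
\newcommand{\tH}{\tilde H}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Consistency Bounds for Networked Learning with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network-regularized stochastic gradient estimation of a linear model from heterogeneous, correlated data streams. Hong, Garcia and Eksin bounded the long-run error of the weighted ensemble average by $\frac{C_2}{2a}+\frac{b-a}{2a\lambda}C_1$. Here the local curvatures lie in $[a,b]$, $\lambda$ is the strength of the network coupling, and $C_2$ and $C_1$ measure the average noise and the dispersion of the noise across nodes. We determine the best possible coefficient of $C_1$: it is $\frac{b-a}{2(\lambda+2a)(\lambda+a+b)}$. The cost of decentralization thus decays quadratically in the coupling and stays bounded as the condition number diverges. We also give a two-sided comparison with federated learning, which holds even if no single node can identify the model. For decentralized SGD on the same data model, we obtain a network term that is cubic in the step size, where earlier bounds with unequal Hessians are quadratic.
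\end{abstract}

\section{Introduction}

When data are produced at many sites and cannot be pooled, each site may fit its own model and exchange it with a few neighbors. Exchanges are costly, so one wants to know how much precision is lost at a given level of communication. The answer is least clear when the sites differ in design and speed and are hit by common disturbances.

In this paper we answer this question for the stochastic gradient scheme with network regularization (SGN) of Hong, Garcia and Eksin \cite{HGE}. Let $U_t$ be half the squared error of the weighted ensemble average. Their main result \cite[Theorem 2]{HGE}, in the notation of Section \ref{sec:prelim}, is
\begin{equation}\label{old}
\E[U_t]\le e^{-2at}U_0+\Big(\frac{C_2}{2a}+\frac{b-a}{2a\lambda}\,C_1\Big)\big(1-e^{-2at}\big).
\end{equation}
The term in $C_2$ would also be present at a central server. The term in $C_1$ is the price of using a network.

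In Theorem \ref{thm:reg}, we bound the dispersion of the local models. The bound contains a term that is missing from \cite[Theorem 1]{HGE} and cannot be dropped.

In Theorem \ref{thm:main}, our main result, we show that
\[
\E[U_t]\le e^{-2at}U_0+\frac{C_2}{2a}+\frac{b-a}{2(\lambda+2a)(\lambda+a+b)}\,C_1
\]
for every graph, dimension and noise covariance. We also show that neither noise coefficient can be lowered, for any $0<a<b$ and $\lambda>0$. The long-run network term is smaller than that of \eqref{old} by a factor exceeding $(\lambda+b)/a$. The usual proof strategy bounds the dispersion first and treats it as a perturbation of the average. This ignores that the dispersion fluctuates quickly, so that most of its effect cancels over time. We work instead with an extremal vector of the exact Lyapunov equation.

In Theorem \ref{thm:fl}, we compare SGN with federated learning (FL) from above and below, on each instance, assuming only that the pooled data identify the model. A corollary gives the worst-case error, for all values of $(a,b,\lambda,C_1,C_2)$, within a factor of nine. In Theorem \ref{thm:disc} and its corollary, we turn to synchronous discrete iterations, with no diffusion approximation.

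Several lines of work bear on these results. The follow-up paper \cite{HG} extends SGN to multiple tasks. It bounds the total error of the local models and does not sharpen \eqref{old}. That a network matches a centralized estimator to first order is well known. See Kar and Moura \cite{KM} for decreasing gains under collective observability, and Chen and Sayed \cite{CS} and Versini, Mangold and Dieuleveut \cite{VMD} for small constant steps. Our subject is the exact size of what remains.

The closest quantitative results concern the average iterate of decentralized SGD. After $k$ steps, the network term in the strongly convex bound of Koloskova et al.\ \cite{Kol} is of order $k^{-2}$, up to logarithms. Takezawa, Koloskova and Stich \cite{TKS} replace the spectral gap in that term by an average over the spectrum, keeping the order $k^{-2}$. Allouah et al.\ \cite{Decor} obtain the same order for noise that cancels across nodes. Li and Wai \cite[Theorem 2]{LW} reach $k^{-3}$ when the local Hessians coincide, and have a $k^{-2}$ term otherwise. We obtain $k^{-3}$ with unequal Hessians and arbitrary correlation across nodes. Those papers allow non-quadratic losses, state-dependent noise and distinct local minimizers. We improve on them only within the linear model of \cite{HGE}.

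In summary, our contributions are the optimal form of the consistency theorem (Section \ref{sec:cons}), a two-sided comparison with FL without local identifiability (Section \ref{sec:fl}), and a third-order network term in discrete time (Section \ref{sec:disc}). Section \ref{sec:num} evaluates the bounds on examples.

\section{Data and Processing Model}

We use the model of \cite{HGE}.

\subsection{Data Model}

Node $i\in\{1,\dots,N\}$, with $N\ge2$, observes
\[
\mathbf y_{i,k}=\X_i\w^*+\varepsilon_{i,k}+\Lambda_i\xi_k,\qquad k=0,1,\dots,
\]
where $\X_i\in\R^{m\times p}$ and $\Lambda_i\in\R^{m\times m}$ are fixed and $\w^*$ is unknown. The vectors $\varepsilon_{i,k}$ and $\xi_k$ are independent and centered, with covariances $\sigma_i^2I$ and $I$.

Node $i$ weighs its residuals with a matrix $\Omega_i\succ0$. We call the model \emph{calibrated} if $\Omega_i=\sigma_i^2I+\Lambda_i\Lambda_i\T$ for all $i$. Calibration is assumed in \cite{HGE}, but it is not used in the derivation of \eqref{old}, and in practice the covariances are only estimated. We do not assume it.

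\subsection{A Network of Local Learners}

The nodes form a connected undirected graph, and $j\sim i$ means that $j$ is a neighbor of $i$. Fix weights $\hat\alpha_i>0$ and put $\alpha_i=\hat\alpha_i/\sum_j\hat\alpha_j$. Let
\[
H_i=\X_i\T\Omega_i^{-1}\X_i,\qquad \zeta_{i,k}=\X_i\T\Omega_i^{-1}(\varepsilon_{i,k}+\Lambda_i\xi_k).
\]
The sampled gradient of the local least squares loss is $\nabla f_{i,k}=H_i(\w_{i,k}-\w^*)-\zeta_{i,k}$. With step size $\gamma>0$ and penalty $\delta>0$, the SGN iteration is
\begin{equation}\label{sgn}
\w_{i,k+1}=\w_{i,k}-\gamma\Big[\nabla f_{i,k}+\delta\sum_{j\sim i}\hat\alpha_j(\w_{i,k}-\w_{j,k})\Big].
\end{equation}
As in \cite{HGE}, all nodes start from one deterministic model $\w_0$.

\subsection{Continuous Time Dynamics}

Suppose node $i$ computes gradients at rate $\mu_i>0$ and models are exchanged at rate $\beta>0$. The diffusion model of \cite{HGE} for this asynchronous scheme is
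\begin{equation}\label{sde}
d\w_{i,t}=-\Big[\mu_iH_i(\w_{i,t}-\w^*)+\delta\beta\sum_{j\sim i}\hat\alpha_j(\w_{i,t}-\w_{j,t})\Big]dt+dZ_{i,t}.
\end{equation}
Here $Z_{i,t}=\sqrt{\gamma\mu_i}\,\X_i\T\Omega_i^{-1}(\sigma_iB_{i,t}+\Lambda_iB_t)$, and $B_{1,t},\dots,B_{N,t},B_t$ are independent standard Brownian motions in $\R^m$. Our bounds do not use this form of the noise: they hold when $(Z_{i,t})_i$ is a Brownian motion with any covariance.

\section{Convergence Analysis}

The ensemble average and the regularity and consistency measures of \cite{HGE} are
\[
\hat\w_t=\sum_i\alpha_i\w_{i,t},\qquad
\bar V_t=\frac12\sum_i\alpha_i\norm{\w_{i,t}-\hat\w_t}^2,\qquad
U_t=\frac12\norm{\hat\w_t-\w^*}^2 .
\]
With $\hat Z_t=\sum_i\alpha_iZ_{i,t}$, the two noise constants of that paper can be written as
\[
C_1=\frac12\sum_i\alpha_i\E\norm{Z_{i,1}-\hat Z_1}^2,\qquad C_2=\frac12\E\norm{\hat Z_1}^2 .
\]

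\subsection{Preliminaries}\label{sec:prelim}

Let $0\le a\le b$ satisfy $aI\preceq\mu_iH_i\preceq bI$ for all $i$. The choice in \cite{HGE} is $a=\mu\kappa$ and $b=\mu'\eta$, where $\mu,\mu'$ are the smallest and largest rates and $\kappa I\preceq H_i\preceq\eta I$. Throughout we assume
\[
\bar H:=\sum_i\alpha_i\mu_iH_i\succ0,
\]
and we write $\bar a$ for its smallest eigenvalue.

Define the symmetric $N\times N$ matrix $L$ by $u\T Lu=\sum(\sqrt{\hat\alpha_j}\,u_i-\sqrt{\hat\alpha_i}\,u_j)^2$, the sum running over the edges $\{i,j\}$. Its kernel is spanned by the unit vector $\sqrt\alpha=(\sqrt{\alpha_i})_i$. The \emph{coupling} is
\[
\lambda:=\delta\beta\,\lambda_2(L)>0,
\]
where $\lambda_2$ denotes the second smallest eigenvalue.\footnote{In \cite{HGE} the coupling is $\delta\beta\hat\lambda_2$, with $\hat\lambda_2=\lambda_2(\diag(\hat\alpha)^{1/2}L\diag(\hat\alpha)^{1/2})$; in the proofs there it is further divided by $\sum_i\hat\alpha_i$. The dynamics depend only on the products $\delta\hat\alpha_i$, so we may normalize $\max_i\hat\alpha_i=1$. Then $\lambda\ge\delta\beta\hat\lambda_2$ by the Courant--Fischer theorem. Stating \eqref{old} with our $\lambda$ can therefore only favor it.}

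Stack the vectors $\sqrt{\alpha_i}(\w_{i,t}-\w^*)$ into $z_t\in\R^{Np}$, and set
\[
J=\sqrt\alpha\otimes I_p,\quad P=JJ\T,\quad \Pi=I-P,\quad H=\diag(\mu_iH_i),\quad K=\delta\beta L\otimes I_p,\quad A=H+K.
\]
Then \eqref{sde} reads $dz_t=-Az_t\,dt+G\,d\mathbf B_t$ for a constant matrix $G$ and a standard Brownian motion $\mathbf B$. The matrices $P$ and $\Pi$ are orthogonal projections, $\Pi z_0=0$, and
\[
U_t=\tfrac12\norm{Pz_t}^2,\quad \bar V_t=\tfrac12\norm{\Pi z_t}^2,\quad C_2=\tfrac12\norm{PG}_F^2,\quad C_1=\tfrac12\norm{\Pi G}_F^2 .
\]
The proofs of our bounds use only that $H$ and $K$ are symmetric and satisfy
\begin{equation}\label{S}
aI\preceq H\preceq bI,\qquad J\T HJ=\bar H,\qquad KP=0,\qquad K\succeq\lambda\Pi .
\end{equation}
Finally, let
\[
\chi=\frac{\lambda+b}{\lambda+a},\qquad
\nu=\max\Big\{a,\ \frac{\bar a(\lambda+a)}{\lambda+b+\bar a}\Big\},\qquad
W=\int_0^\infty e^{-sA}Pe^{-sA}\,ds .
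\]

\begin{lemma}\label{lem:rep}
The limit $U_\infty:=\lim_{t\to\infty}\E[U_t]$ equals $\frac12\tr(G\T WG)$, and $\E[U_t]\le e^{-2\nu t}U_0+U_\infty$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Variation of constants and the It\^o isometry give
\[
\E[U_t]=\tfrac12\norm{Pe^{-tA}z_0}^2+\tfrac12\int_0^t\norm{Pe^{-sA}G}_F^2\,ds .
\]
Now use $\frac12\norm{z_0}^2=U_0$ and $A\succeq\nu I$ (Lemma \ref{lem:tech} in the Appendix).
\end{proof}

\subsection{Regularity}

\begin{theorem}\label{thm:reg}
Under the dynamics \eqref{sde}, for all $t\ge0$,
\[
\E[\bar V_t]\le\frac{1-e^{-2(\lambda+a)t}}{2(\lambda+a)}\Big(C_1+\frac{b-a}{2}\sup_{s\le t}\E[U_s]\Big).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:reg}.
\end{proof}

The bound stated in \cite[Theorem 1]{HGE} has no term in $U_s$, but some such term is necessary. If the vectors $\mu_iH_i(\w_0-\w^*)$ are not all equal, then $\Pi e^{-tA}z_0\neq0$ for small $t>0$. Hence $\E[\bar V_t]\ge\frac12\norm{\Pi e^{-tA}z_0}^2$ grows without bound when $\w_0-\w^*$ is scaled up, although $\bar V_0=0$. For this reason we take no estimate from \cite{HGE}. Inequality \eqref{old} is nevertheless true, as \eqref{short} below shows.

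\subsection{Consistency}\label{sec:cons}

\begin{theorem}\label{thm:main}
Let $a>0$ and
\[
\Gamma:=\frac{b-a}{2(\lambda+2a)(\lambda+a+b)} .
\]
\begin{enumerate}
\item[(i)] Under the dynamics \eqref{sde}, both of the following hold for all $t\ge0$:
\begin{align}
\E[U_t]&\le e^{-2at}U_0+\frac{C_2}{2a}+\Gamma C_1,\label{main}\\
\E[U_t]&\le e^{-2at}U_0+\Big(\frac{C_2}{2a}+\frac{b-a}{2a(4\lambda+b-a)}\,C_1\Big)\big(1-e^{-2at}\big).\label{short}
\end{align}
In particular, $U_\infty\le\frac{C_2}{2a}+\Gamma C_1$.
\item[(ii)] For all $0<a<b$, $\lambda>0$ and $\Gamma'<\Gamma$, there is an instance with $N=2$ and $p=1$ for which $U_\infty>\frac{C_2}{2a}+\Gamma'C_1$. The coefficient $\frac1{2a}$ cannot be lowered either, whatever the coefficient of $C_1$.
\item[(iii)] For all $0<a<b$ and $\lambda>0$, there is a calibrated instance with $C_2=0$, $C_1>0$ and
\[
U_\infty=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\cdot\frac{\lambda+2a}{\lambda+\sqrt{ab}}\cdot\Gamma C_1 .
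\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The substance of the theorem is \eqref{main}. The elementary bound \eqref{short} is included so that \eqref{old} is improved at small times as well.

Since $\Gamma\le\frac{b}{2\lambda(\lambda+b)}$, a slow or badly conditioned node cannot make the network term large, whereas the term in \eqref{old} diverges as $a\to0$. The required coupling also changes. To make the network term at most $\frac{C_2}{2a}$, inequality \eqref{old} asks for $\lambda\ge(b-a)C_1/C_2$. By \eqref{main}, it is enough that
\[
\lambda\ge\sqrt{a(b-a)\,C_1/C_2}.
\]

\begin{remark}
The instances in (ii) are in general not calibrated. Part (iii) shows that, among calibrated models, the order $\lambda^{-2}$ is still exact and the constant $\Gamma$ is attained in the limit $a\to0$. We do not claim that $\Gamma$ is the best constant in that subclass for each fixed $a$.
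\end{remark}

\subsection{Comparison with Federated Learning}\label{sec:fl}

\subsubsection{Federated Learning}

Consider a server that holds one model and applies the gradients of node $i$ with step size $\gamma\alpha_i$. Its diffusion model is $d\w_t=-\bar H(\w_t-\w^*)dt+d\hat Z_t$. If $\bar Q=J\T GG\T J$ denotes the covariance of $\hat Z_1$, its long-run error is
\[
F_\infty:=\lim_{t\to\infty}\tfrac12\E\norm{\w_t-\w^*}^2=\tfrac12\int_0^\infty\tr(e^{-2s\bar H}\bar Q)\,ds=\tfrac14\tr(\bar H^{-1}\bar Q).
\]

\subsubsection{Two-Sided Comparison}

With the inverses taken on the range of $\Pi$, define
\[
\Theta=\frac{(b-a)^2}{a+b}\,\Pi(K+aI)^{-1}(K+bI)^{-1}\Pi,\qquad
\Gamma_0=\frac{(b-a)^2}{(a+b)(\lambda+a)(\lambda+b)},
\]
and $R=\frac12\tr(G\T\Theta G)$. Then $R\le\Gamma_0C_1$, and $R$ can be much smaller because it uses the whole spectrum of the graph.

\begin{theorem}\label{thm:fl}
Under the dynamics \eqref{sde}, for any $a\ge0$,
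\[
\sqrt{F_\infty/\chi}-\sqrt R\ \le\ \sqrt{U_\infty}\ \le\ \sqrt{\chi F_\infty}+\sqrt R .
\]
Consequently $\E[U_t]\le e^{-2\nu t}U_0+(\sqrt{\chi F_\infty}+\sqrt R)^2$ for all $t\ge0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:fl}.
\end{proof}

Here every $H_i$ may be singular, in which case \eqref{old} gives no information. The corrections satisfy $\chi\le1+b/\lambda$ and $R\le bC_1/\lambda^2$, however ill-conditioned $\bar H$ is.

\begin{remark}
With equal weights, the FL scheme of \cite{HGE} uses the step size $\gamma$ rather than $\gamma/N$. It has drift matrix $N\bar H$ and noise covariance $N^2\bar Q$, so its long-run error is $NF_\infty$. Theorem \ref{thm:fl} gives $U_\infty\to F_\infty$ as $\delta\to\infty$. The advantage of SGN found in \cite{HGE} for equal weights is therefore, in this limit, a factor of exactly $N$. A server obtains the same factor by dividing its step size by $N$.
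\end{remark}

\begin{corollary}\label{cor:minimax}
Fix $0<a<b$, $\lambda>0$ and $C_1,C_2\ge0$, and let $\Psi=\frac{C_2}{2a}+\frac18\Gamma_0C_1$. The supremum of $U_\infty$ over all instances with these parameters lies between $\Psi$ and $9\Psi$.
\end{corollary}

\begin{proof}
Lemmas \ref{lem:tech} and \ref{lem:leak} give $W\preceq\frac1{2a}I$ and $\Pi W\Pi\preceq\Gamma_0\Pi$. Splitting $G=PG+\Pi G$, we get $U_\infty\le(\sqrt{C_2/(2a)}+\sqrt{\Gamma_0C_1})^2\le9\Psi$.

For the lower bound take two nodes with equal weights, $m=p=2$, and diagonal $\X_i$ and $\Lambda_i$. In the first coordinate give both nodes curvature $a$ and the same noise. This contributes $\frac{C_2}{2a}$. In the second use the instance of Appendix \ref{app:two} with $\alpha=\frac12$ and $g_1=0$. By \eqref{W2}, this contributes
\[
\frac{(b-a)^2\,C_1}{4(\lambda+a+b)\big(2ab+\lambda(a+b)\big)}\ge\frac18\Gamma_0C_1 .
\]
The last inequality follows by comparing coefficients of $\lambda$ in the denominators.
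\end{proof}

\subsection{Discrete Time Iterations}\label{sec:disc}

Set $\mu_i=\beta=1$. The synchronous iteration \eqref{sgn} is exactly
\begin{equation}\label{rec}
z_{k+1}=(I-\gamma A)z_k+\sqrt\gamma\,n_k,\qquad \Pi z_0=0,
\end{equation}
where the $n_k$ are centered and uncorrelated, with covariance $GG\T$.

\begin{theorem}\label{thm:disc}
Let $A=H+K$ satisfy \eqref{S}, with $\gamma b\le1$ and $\gamma\norm A\le1$. Under \eqref{rec}, for all $k\ge0$,
\[
\E[U_k]\le(1-\gamma\nu)^{2k}U_0+\Big(\sqrt{(\chi+\gamma b)F_\infty}+\sqrt R\Big)^2 .
\]
The same bound holds with $C_2/\nu$ in place of $(\chi+\gamma b)F_\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:disc}.
\end{proof}

The theorem also covers decentralized SGD in the form studied in \cite{Kol,TKS,Decor,VMD},
\begin{equation}\label{dsgd}
\w_{i,k+1}=\sum_jM_{ij}(\w_{j,k}-\gamma\nabla f_{j,k}).
\end{equation}
Let $M$ be symmetric and stochastic, with eigenvalues $1=\rho_1>\rho_2\ge\dots\ge\rho_N\ge0$ and orthonormal eigenvectors $u_l$. Let $\alpha_i=1/N$ and $\psi_l=\frac1N\E\norm{\sum_j(u_l)_j\zeta_{j,k}}^2$. Thus $\psi_1$ is the variance of the averaged gradient noise.

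\begin{corollary}\label{cor:dsgd}
If $a>0$ and $\gamma b<1$, the iterates \eqref{dsgd} satisfy
\[
\E\norm{\hat\w_k-\w^*}^2\le(1-\gamma a)^{2k}\norm{\w_0-\w^*}^2+\frac{2\gamma\psi_1}{a}
+\frac{2\gamma^3(b-a)^2}{a+b}\sum_{l\ge2}\frac{\rho_l\,\psi_l}{(1-\rho_l)^2}.
\]
\end{corollary}

\begin{proof}
We use the standard symmetrization by $S=M^{1/2}\otimes I_p$. Define $z'_0=z_0$ and
\[
z'_{k+1}=S(I-\gamma H)Sz'_k+\gamma N^{-1/2}S(\zeta_{i,k})_i .
\]
Then $z_k=Sz'_k$, so $Pz_k=Pz'_k$. We have $0\preceq S(I-\gamma H)S=I-\gamma(H'+K')$, where
\[
H'=aI+S(H-aI)S,\qquad K'=(\gamma^{-1}-a)(I-S^2).
\]
These matrices satisfy \eqref{S} with $\lambda=(\gamma^{-1}-a)(1-\rho_2)$. On $u_l\otimes\R^p$, the eigenvalue of $K'+aI$ is at least $(1-\rho_l)/\gamma$, and the component of $n_k$ has second moment $\gamma\rho_l\psi_l$. Apply the last statement of Theorem \ref{thm:disc} with $\nu\ge a$ and $(x+y)^2\le2x^2+2y^2$.
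\end{proof}

If the noise is independent across nodes with variance at most $\sigma^2$, then $\psi_l\le\sigma^2/N$. For large $k$ and $\gamma=2\log k/(ak)$, our network term and that of \cite[Theorem 1]{TKS} are, up to constants and logarithms,
\[
\frac{b\,\sigma^2}{a^3k^3N}\sum_{l\ge2}\frac{\rho_l}{(1-\rho_l)^2}
\qquad\text{and}\qquad
\frac{b\,\sigma^2}{a^3k^2N}\sum_{l\ge2}\frac{\rho_l^2}{1-\rho_l^2}.
\]
Here their bound on the time-averaged excess loss has been converted to squared distance by strong convexity. For each eigenvalue $\rho_l\ge\frac12$ the gain is of order $k(1-\rho_l)$.

\section{Numerical Illustrations}\label{sec:num}

The numbers below are evaluations of closed formulas, with $a=1$ and $b=100$.

\subsection{Two Nodes with Opposite Disturbances}

In the calibrated instance of Theorem \ref{thm:main}(iii) the noise cancels in the weighted average. A server would have $F_\infty=0$, so the whole error is due to the network. The table compares $U_\infty/C_1$ with the two bounds.

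\begin{center}
\begin{tabular}{lccc}
\toprule
$\lambda$ & Bound \eqref{old} & Bound \eqref{main} & Exact value\\
\midrule
$10$ & $4.95$ & $3.72\times10^{-2}$ & $1.82\times10^{-2}$\\
$10^2$ & $4.95\times10^{-1}$ & $2.41\times10^{-3}$ & $1.83\times10^{-3}$\\
$10^3$ & $4.95\times10^{-2}$ & $4.49\times10^{-5}$ & $3.64\times10^{-5}$\\
$10^4$ & $4.95\times10^{-3}$ & $4.90\times10^{-7}$ & $4.01\times10^{-7}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Network Size and Required Coupling}

With equal weights and no common noise, $C_1=(N-1)C_2$. The coupling that makes the network term at most $\frac{C_2}{2a}$ therefore grows like $N$ according to \eqref{old} and like $\sqrt N$ according to \eqref{main}. For $N=100$, the first bound needs $\lambda\ge9801$, while $\lambda=60$ suffices for the second.

\section{Conclusions}

We have found the optimal coefficients in the consistency bound for SGN. The loss from decentralization is of order $\lambda^{-2}$ and is not amplified by poor conditioning. Up to constants, the same behavior holds without local identifiability and for synchronous discrete iterations. We have not determined the best constant for calibrated models at fixed $a$. Like \cite{HGE}, we treat asynchronous updates only through the diffusion \eqref{sde}.

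\appendix
\section{Appendix}

\subsection{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Delta$ & $b-a$\\
$\tH$ & $H-aI$, so that $0\preceq\tH\preceq\Delta I$ and $A=aI+\tH+K$\\
$\norm z_{\tH}$ & the seminorm $\ip z{\tH z}^{1/2}$\\
$x,\ e$ & the components $Pz$ and $\Pi z$ of a vector $z$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical preliminaries}

For $A\succ0$ we use the standard formula
\begin{equation}\label{var}
\ip g{A^{-1}g}=\max_z\big\{2\ip gz-\ip z{Az}\big\}.
\end{equation}

\begin{lemma}\label{lem:tech}
Assume \eqref{S}. Then:
\begin{enumerate}
\item[(a)] $A\succeq\nu I$ and $\bar H^{-1}\preceq J\T A^{-1}J\preceq\chi\bar H^{-1}$;
\item[(b)] $AW+WA=P$, $\ 0\preceq W\preceq\frac12A^{-1}$, and $2WAW\preceq W$;
\item[(c)] $\ip e{Az}\ge(\lambda+a)\norm e^2-\frac\Delta4\norm x^2$ for every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
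(a) We have $\ip z{Az}\ge a\norm x^2+\norm z_{\tH}^2+(\lambda+a)\norm e^2$. Since $\chi=1+\frac{\Delta}{\lambda+a}$, the Cauchy--Schwarz inequality gives
\[
\norm x_{\tH}^2\le\big(\norm z_{\tH}+\sqrt\Delta\norm e\big)^2\le\chi\big(\norm z_{\tH}^2+(\lambda+a)\norm e^2\big).
\]
Hence $\ip x{Hx}\le\chi\ip z{Az}$. It follows that $\norm z^2\le(\frac\chi{\bar a}+\frac1{\lambda+a})\ip z{Az}$. Together with $A\succeq aI$, this gives $A\succeq\nu I$.

Now let $g$ lie in the range of $J$. Inserting $\ip z{Az}\ge\chi^{-1}\ip x{Hx}$ in \eqref{var} gives the upper bound on $J\T A^{-1}J$. Restricting the maximum to $z=Pz$ gives the lower bound.

(b) Integrating the derivative of $e^{-sA}Pe^{-sA}$ gives the Lyapunov equation. From $0\preceq P\preceq I$ we get $0\preceq W\preceq\frac12A^{-1}$. So $Y=2A^{1/2}WA^{1/2}$ satisfies $0\preceq Y\preceq I$. Hence $Y^2\preceq Y$, which is the last claim.

(c) Expand $\ip e{Az}=a\norm e^2+\ip e{Ke}+\norm{e+\frac12x}_{\tH}^2-\frac14\norm x_{\tH}^2$.
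\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}

The process $z_t$ is Gaussian, so the stochastic integrals in It\^o's formula have mean zero. By Lemma \ref{lem:tech}(c),
\[
\frac d{dt}\E[\bar V_t]=-\E\ip{e_t}{Az_t}+C_1\le-2(\lambda+a)\E[\bar V_t]+\frac\Delta2\E[U_t]+C_1 .
\]
Multiply by $e^{2(\lambda+a)t}$ and integrate, using $\bar V_0=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection{A sharp bound on the solution of the Lyapunov equation}

\begin{lemma}\label{lem:key}
If \eqref{S} holds with $a>0$, then $W\preceq\frac1{2a}P+\Gamma\,\Pi$.
\end{lemma}

\begin{proof}
It suffices to prove the claim with $a$ replaced by any $a'\in(0,a)$ and then let $a'\uparrow a$. So we may assume $H\succ aI$. Then $\Delta>0$ and $W\preceq\frac12A^{-1}\prec\frac1{2a}I$.

\emph{Step 1: an extremal vector.} Let $c$ be the least nonnegative number with $W\preceq\frac1{2a}P+c\Pi$. Then $c<\frac1{2a}$, and we may assume $c>0$. By minimality, the positive semidefinite matrix $\frac1{2a}P+c\Pi-W$ has a null vector $g\ne0$. Since $W\prec\frac1{2a}I$, the vector $v=\Pi g$ is nonzero. Scale $g$ so that $\norm v=1$. With $h=Wg$ and $\theta=1-2ac\in(0,1)$,
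\begin{equation}\label{touch}
h=\frac1{2a}Pg+cv,\qquad g=2ah+\theta v .
\end{equation}

\emph{Step 2: we show that}
\begin{equation}\label{sign}
\ip v{Ah}+ac\ge0 .
\end{equation}
Let $j=(I+2aW)^{-1}v$ and $q=Wj$. Then $v=j+2aq$, and $Pv=0$ gives $Pj=-2aPq$. Put
\[
\omega=\ip qv=\ip j{Wj}+2a\norm q^2\ge0 .
\]
By Lemma \ref{lem:tech}(b), $\ip{Wj}{Aj}=\frac12\norm{Pj}^2\le2a^2\norm q^2$ and $2\ip q{Aq}\le\ip j{Wj}$. Therefore
\begin{equation}\label{qAv}
\ip q{Av}=\ip{Wj}{Aj}+2a\ip q{Aq}\le a\omega .
\end{equation}
Next, \eqref{touch} gives $\ip qg=2a\ip qh+\theta\omega$, while the symmetry of $W$ gives $\ip qg=\ip jh=c-2a\ip qh$. Adding the two, $2\ip qg=c+\theta\omega$. Hence
\[
\ip j{Pg}=-2a\ip q{g-v}=-ac+a(2-\theta)\omega .
\]
On the other hand, $P=AW+WA$ yields
\[
\ip j{Pg}=\ip{v-2aq}{Ah}+\ip q{A(2ah+\theta v)}=\ip v{Ah}+\theta\ip q{Av}.
\]
Equating the two expressions and using \eqref{qAv}, we get $\ip v{Ah}+ac\ge2a(1-\theta)\omega\ge0$.

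\emph{Step 3: reduction to a scalar inequality.} Let $\lambda'=\ip v{Kv}\ge\lambda$ and $y=-\ip v{\tH h}$. Since $Kh=cKv$ and $\ip vh=c$, inequality \eqref{sign} says that
\begin{equation}\label{yup}
y\le c(\lambda'+2a).
\end{equation}
The Lyapunov equation gives $\ip g{Ah}=\frac12\norm{Pg}^2$. By \eqref{touch},
\[
a\ip gh=\tfrac12\norm{Pg}^2+ac,\qquad \ip g{\tH h}=2a\norm h_{\tH}^2-\theta y,\qquad \ip g{Kh}=c\lambda' .
\]
Summing these three identities, we obtain
\[
2a\norm h_{\tH}^2=\theta y-c(\lambda'+a).
\]
In particular $y>0$. By Cauchy--Schwarz, $y^2\le\norm v_{\tH}^2\norm h_{\tH}^2\le\Delta\norm h_{\tH}^2$. Thus
\[
\frac{2a}\Delta\le\frac\theta y-\frac{c(\lambda'+a)}{y^2}.
\]
The right side increases in $y$ on $(0,2c(\lambda'+a)/\theta]$, and this interval contains $c(\lambda'+2a)$. So \eqref{yup} implies
\[
\frac{2a}\Delta\le\frac{\theta(\lambda'+2a)-(\lambda'+a)}{c(\lambda'+2a)^2}=\frac{a\big(1-2c(\lambda'+2a)\big)}{c(\lambda'+2a)^2}.
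\]
Solving for $c$ gives $c\le\dfrac{\Delta}{2(\lambda'+2a)(\lambda'+2a+\Delta)}\le\Gamma$.
\end{proof}

\subsubsection{Proof of (i)}

Lemma \ref{lem:key} gives $\frac12\tr(G\T WG)\le\frac{C_2}{2a}+\Gamma C_1$. With Lemma \ref{lem:rep} and $\nu\ge a$, this proves \eqref{main}.

For \eqref{short} we borrow from \cite{HGE} the idea of following a combination of $U_t$ and $\bar V_t$. Let $\vartheta=\frac\Delta{4\lambda+\Delta}$, so that $4\vartheta\lambda=\Delta(1-\vartheta)\ge\Delta(1-\vartheta)^2$. For every $z$,
\[
\ip{x+\vartheta e}{(\tH+K)z}=\Big\lVert x+\frac{1+\vartheta}2e\Big\rVert_{\tH}^2-\frac{(1-\vartheta)^2}4\norm e_{\tH}^2+\vartheta\ip e{Ke}\ge0 .
\]
It\^o's formula then gives
\[
\frac d{dt}\E[U_t+\vartheta\bar V_t]\le-2a\,\E[U_t+\vartheta\bar V_t]+C_2+\vartheta C_1 .
\]
Integrate, and use $\bar V_0=0$ and $\bar V_t\ge0$. \qed

\subsubsection{Proof of (ii) and (iii)}\label{app:two}

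Take $N=2$, $m=p=1$, $\mu_i=\Omega_i=1$, $\sigma_i=0$, $\X_1=\sqrt a$ and $\X_2=\sqrt b$. Take the weights $(1-\alpha,\alpha)$, where now $\alpha\in(0,1)$ is a scalar, and let $\delta\beta=\lambda$. Then $K=\lambda\Pi$. In the orthonormal basis $(\sqrt{1-\alpha},\sqrt\alpha)$, $(-\sqrt\alpha,\sqrt{1-\alpha})$ we have $P=\diag(1,0)$ and
\[
A_{11}=a+\Delta\alpha,\qquad A_{12}=\Delta\sqrt{\alpha(1-\alpha)},\qquad A_{22}=\lambda+b-\Delta\alpha .
\]
The trace of $A$ is $\tau=\lambda+a+b$ and its determinant is $d=a(\lambda+b)+\lambda\Delta\alpha$. The unique solution of $AW+WA=P$ is, by substitution,
\begin{equation}\label{W2}
W=\frac1{2\tau d}\begin{pmatrix}d+A_{22}^2&-A_{12}A_{22}\\-A_{12}A_{22}&A_{12}^2\end{pmatrix}.
\end{equation}
The matrix $G$ reduces to the single column $g=\sqrt\gamma\,\big(\sqrt{(1-\alpha)a}\,\Lambda_1,\sqrt{\alpha b}\,\Lambda_2\big)\T$, which can be any vector of $\R^2$. If $g_1,g_2$ are its coordinates in the new basis, then $C_2=\frac12g_1^2$, $C_1=\frac12g_2^2$ and $U_\infty=\frac12\ip g{Wg}$.

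For (ii), note that
\[
\frac1{2a}-W_{11}=\frac{(\lambda+b)d-aA_{22}^2}{2a\tau d}=\frac{\Delta\alpha\big[(\lambda+b)(\lambda+2a)-a\Delta\alpha\big]}{2a\tau d}>0 .
\]
Choose $g_2=1$ and $g_1=W_{12}/(\frac1{2a}-W_{11})$. Then
\[
\frac{U_\infty-C_2/(2a)}{C_1}=W_{22}+\frac{W_{12}^2}{\frac1{2a}-W_{11}}
=\frac{\Delta(1-\alpha)(\lambda+b)}{2\tau\big[(\lambda+b)(\lambda+2a)-a\Delta\alpha\big]},
\]
which tends to $\Gamma$ as $\alpha\to0$. If instead $\X_1=\X_2=\sqrt a$ and $\Lambda_1=\Lambda_2=1$, then $C_1=0$ and $U_\infty=\frac{C_2}{2a}>0$. This proves (ii).

For (iii), keep $\X_2=\sqrt b$ and take $\Lambda_1=1$, $\Lambda_2=-1$ and $\alpha=\sqrt a/(\sqrt a+\sqrt b)$. The model is calibrated, $g_1=0$ and $g_2\neq0$. Moreover $d=\sqrt{ab}\,(\lambda+\sqrt{ab})$ and $A_{12}^2=\sqrt{ab}\,(\sqrt b-\sqrt a)^2$. Hence
\[
U_\infty=W_{22}C_1=\frac{(\sqrt b-\sqrt a)^2}{2(\lambda+a+b)(\lambda+\sqrt{ab})}\,C_1,
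\]
which is the stated value. \qed

\subsection{Proof of Theorem \ref{thm:fl}}\label{app:fl}

We treat separately the part of the noise that has zero average and the averaged noise. The first estimate is proved in discrete time, so that it also serves for Theorem \ref{thm:disc}.

\subsubsection{Noise with zero average}

\begin{lemma}\label{lem:leak}
Assume \eqref{S}. For $\gamma>0$ with $\gamma b\le1$ and $\gamma\norm A\le1$, let $\Phi=I-\gamma A$ and $W_\gamma=\gamma\sum_{k\ge0}\Phi^kP\Phi^k$. Then $\Pi W_\gamma\Pi\preceq\Theta$. Moreover $\Pi W\Pi\preceq\Theta$.
\end{lemma}

\begin{proof}
Let $\ell=\frac{a+b}2$ and $r=1-\gamma\ell\in[0,1)$. Fix $g=\Pi g$ and put $x_k=P\Phi^kg$. Since $PK=0$,
\[
x_{k+1}=rx_k-\gamma P(H-\ell I)\Phi^kg,\qquad x_0=0 .
\]
Thus $x_k=-\gamma P(H-\ell I)\phi_k(\Phi)g$, where $\phi_k(u)=\sum_{l<k}r^{k-1-l}u^l$. For $u=1-\gamma s\in[0,1)$, summing geometric series gives
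\[
\sum_{k\ge0}\phi_k(u)^2=\frac{1+ru}{(1-r^2)(1-u^2)(1-ru)}\le\frac1{\gamma^3\ell(1+r)\,s(\ell+rs)}
=\frac1{\gamma^3\ell^2(1+r)}\Big(\frac1s-\frac r{\ell+rs}\Big).
\]
As $\norm{H-\ell I}\le\Delta/2$, the spectral theorem yields
\begin{equation}\label{leak1}
\ip g{W_\gamma g}=\gamma\sum_k\norm{x_k}^2\le\frac{\Delta^2}{4\ell^2(1+r)}\,\ip g{\big[A^{-1}-r(\ell I+rA)^{-1}\big]g}.
\end{equation}
Now $K+aI\preceq A\preceq K+bI$. Applying \eqref{var} to each of the two inverses, the inner product on the right of \eqref{leak1} is at most $\ip g{\varphi(K)g}$, where
\[
\varphi(\lambda')=\frac1{\lambda'+a}-\frac rn=\frac{\ell+r\Delta}{(\lambda'+a)\,n},\qquad n:=\ell+r(\lambda'+b).
\]

Let $\lambda'$ be an eigenvalue of $K$ on the range of $\Pi$. Since $\gamma(\lambda'+a)\le1$, we have $\ell+r(\lambda'+a)\ge\lambda'+a$, that is, $\lambda'+b\le n+(1-r)\Delta$. Also $\ell+r\Delta\le n$. Hence
\[
(\ell+r\Delta)(\lambda'+b)\le(\ell+r\Delta)n+n(1-r)\Delta=n(\ell+\Delta).
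\]
From $\gamma b\le1$ we get $r\ge\frac\Delta{2b}$, so $2\ell r\ge\Delta/2$. With $\ell\ge\Delta/2$, this gives $\ell+\Delta\le2\ell(1+r)$. Therefore
\[
\varphi(\lambda')\le\frac{2\ell(1+r)}{(\lambda'+a)(\lambda'+b)},
\]
and \eqref{leak1} gives $\ip g{W_\gamma g}\le\ip g{\Theta g}$.

Finally, in an eigenbasis of $A$ with eigenvalues $s_i$, the entries of $W_\gamma$ are $P_{ij}/(s_i+s_j-\gamma s_is_j)$ and those of $W$ are $P_{ij}/(s_i+s_j)$. Letting $\gamma\to0$ with $A$ fixed proves the last claim.
\end{proof}

\subsubsection{Averaged noise}

Let $g=Pg$ and $z(s)=e^{-sA}g$. By Lemma \ref{lem:tech}(c),
\[
\frac12\frac d{ds}\norm{e(s)}^2\le-(\lambda+a)\norm{e(s)}^2+\frac\Delta4\norm{x(s)}^2 .
\]
Since $e(0)=0$, integration gives $\int_0^\infty\norm e^2\le\frac\Delta{4(\lambda+a)}\int_0^\infty\norm x^2\le(\chi-1)\ip g{Wg}$. Hence
\[
\tfrac12\ip g{A^{-1}g}=\int_0^\infty\norm z^2\le\chi\ip g{Wg}.
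\]
Combining this with Lemma \ref{lem:tech}(a) and (b),
\[
\frac1{2\chi}\bar H^{-1}\preceq J\T WJ\preceq\frac\chi2\bar H^{-1}.
\]
So $\frac12\norm{W^{1/2}PG}_F^2=\frac12\tr(J\T WJ\,\bar Q)$ lies between $F_\infty/\chi$ and $\chi F_\infty$. By Lemma \ref{lem:leak}, $\frac12\norm{W^{1/2}\Pi G}_F^2\le R$. Since $U_\infty=\frac12\norm{W^{1/2}(PG+\Pi G)}_F^2$, the triangle inequality gives both bounds on $\sqrt{U_\infty}$. The finite-time statement follows from Lemma \ref{lem:rep}. \qed

\subsection{Proof of Theorem \ref{thm:disc}}\label{app:disc}

The $n_k$ are centered and uncorrelated, and $0\preceq\Phi\preceq(1-\gamma\nu)I$. Therefore
\[
\E[U_k]=\frac12\norm{P\Phi^kz_0}^2+\frac\gamma2\sum_{l<k}\norm{P\Phi^lG}_F^2\le(1-\gamma\nu)^{2k}U_0+\frac12\norm{W_\gamma^{1/2}G}_F^2 .
\]
Since $P\preceq I$, we have $W_\gamma\preceq[A(2I-\gamma A)]^{-1}$. As $\gamma A\preceq I$, the right side is at most $A^{-1}$, and also at most $\frac12A^{-1}+\frac\gamma2I$. By Lemma \ref{lem:tech}(a) and $\bar H\preceq bI$,
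\[
\tfrac12\norm{W_\gamma^{1/2}PG}_F^2\le\min\big\{C_2/\nu,\ (\chi+\gamma b)F_\infty\big\}.
\]
Lemma \ref{lem:leak} gives $\frac12\norm{W_\gamma^{1/2}\Pi G}_F^2\le R$, and the triangle inequality completes the proof. \qed

\begin{thebibliography}{9}

\bibitem{HGE} L.~Hong, A.~Garcia, and C.~Eksin, ``Distributed networked learning with correlated data,'' arXiv:1910.12783.

\bibitem{HG} L.~Hong and A.~Garcia, ``Distributed networked multi-task learning,'' arXiv:2410.03403, 2024.

\bibitem{KM} S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs,'' arXiv:1011.1677, 2010.

\bibitem{CS} J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive networks, Part II: Performance analysis,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~6, 2015.

\bibitem{VMD} L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

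\bibitem{Kol} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc.\ ICML}, 2020.

\bibitem{TKS} Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' in \emph{Proc.\ ICML}, 2026. arXiv:2606.09154.

\bibitem{Decor} Y.~Allouah, A.~Koloskova, A.~El~Firdoussi, M.~Jaggi, and R.~Guerraoui, ``The privacy power of correlated noise in decentralized learning,'' in \emph{Proc.\ ICML}, 2024. arXiv:2405.01031.

\bibitem{LW} Q.~Li and H.-T. Wai, ``Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity,'' arXiv:2409.04092, 2024.

\end{thebibliography}

\end{document}
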